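\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Time-Invariant Adaptive Control with Full-State KL Guarantees:\\ A Threshold at Order Two for Matched Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without persistency of excitation, standard adaptive controllers regulate the plant state but do not make the closed loop asymptotically stable. We ask whether any finite-dimensional, time-invariant, continuous controller can do so when no bound on the parameters is known. For a controllable single-input plant $\dot x=Ax+B(u+\theta'x)$ of order $n$, we prove that one controller can make the origin of the entire closed loop globally asymptotically stable for every $\theta\in\R^n$ if and only if $n\le2$. For $n\le 2$ we construct a non-Lipschitz controller that gives a KL estimate for the full state, and input-to-state stability with no residual term under matched disturbances. For $n\ge3$, a controller that is uniformly ultimately bounded for even one parameter value has a periodic solution with nonzero plant state for some parameter value. This remains true for discontinuous controllers with Filippov solutions. For continuous controllers it extends to smooth nonlinear matched systems under a rank condition that is generic when there are at least three states and three parameters.
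\end{abstract}

\section{Introduction}

A classical adaptive regulator has a continuum of equilibria. The plant state tends to zero, but the controller state stops at a point that depends on the initial condition, and without Persistency of Excitation (PE) the equilibrium set need not be uniformly attractive \cite{Kr,KKK}. Karafyllis, Aslanidis and Krstic \cite{KAK} start from the resulting observation that such a loop is not asymptotically stable and has no KL estimate for its full state. The following approaches recover part of what is missing.
\begin{enumerate}
\item[i)] Leakage in the update law \cite{IK,NA} makes the closed loop uniformly ultimately bounded, at the price of a residual error when no parameter bound is known. Spurious equilibria, oscillations and bursting have been found for particular laws \cite{HC,SB}, \cite[Example 2]{DADS}, and for a class of estimators under perturbations \cite{Ts}.
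\item[ii)] The nonlinear damping of \cite{KAK} gives a KL estimate for the plant state when $\theta$ lies in a ball selected by the designer, and a practical estimate otherwise.
\item[iii)] Deadzone-adapted disturbance suppression \cite{DADS,DADS2,DADS3} needs no parameter bound and keeps all states bounded. Its residual set is assignable but not zero, and its gain never decreases.
\item[iv)] For a scalar linear plant, feedback of the delayed state and input gives practical input-to-output stability without a parameter bound \cite{delay}.
\item[v)] Switching and event-triggered schemes give stability estimates without PE \cite{FB,MD,KK}. They are not time-invariant ordinary differential equations.
\end{enumerate}
These results leave a basic question open. Is the loss of asymptotic stability a defect of the known update laws, or a property of time-invariant adaptive control as such? A closely related question is whether some form of leakage can make a controller forget its initial state and still regulate exactly for all parameter values.

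In this paper we answer both questions for controllable single-input linear plants in which all matched coefficients are unknown. The answer depends only on the order of the plant. For orders one and two, there is a continuous controller whose entire state returns to zero, whatever the parameters are, and the closed loop is Input-to-State Stable (ISS) with respect to matched disturbances. From order three on, no time-invariant finite-dimensional controller combines uniform ultimate boundedness with exact regulation. The negative result makes no assumption on the structure or dimension of the controller, and for continuous controllers it covers generic nonlinear matched systems with at least three states and three parameters. We know of no earlier result of either kind.

The negative result starts from the index of a dissipative vector field \cite{KZ}, the tool behind the classical obstructions to stabilization \cite{Br,Co}. Those obstructions concern equilibria. Here the index is transferred to fast periodic solutions, by a continuation argument in the style of \cite{Ma} in which the plant parameters are among the unknowns. The positive result uses three known devices: input and output filters as in adaptive observers \cite{Kre}, nonlinear damping \cite{KKK}, and fractional powers as in finite-time control \cite{HWC}. Its new element is a state that converts any sustained oscillation into an offset of the plant output.

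Section~\ref{sec:neg} states the obstruction. Section~\ref{sec:pos} gives the controller and the characterization. Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:proofs} the proofs.

\section*{Notation and notions}

We write $x'$ for the transpose, $|x|$ for the Euclidean norm, $(x)^+=\max(x,0)$, and $\|d\|$ for the essential supremum of $|d(t)|$. The classes $K$ and $KL$ are the usual ones. A \emph{controller} is a system
\begin{equation}\label{ctrl}
u=k(x,z),\qquad \dot z=w(x,z),\qquad z\in\R^m,
\end{equation}
where $m\ge0$ is arbitrary and $k,w$ are continuous and independent of the unknown parameters. A \emph{set-valued controller} is an inclusion $(u,\dot z)\in\mathcal U(x,z)$, where $\mathcal U$ is upper semicontinuous with nonempty compact convex values. This class contains the Filippov regularizations of locally bounded measurable maps $(k,w)$. The full state is $X=(x,z)$. Solutions need not be unique, and every stability property refers to all of them. GAS stands for globally asymptotically stable.

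\begin{defin}[\textbf{Trapping ball}]
An open ball $\mathcal B$ is trapping for a system if there are $T>0$ and a concentric ball of smaller radius such that every maximal solution starting in the closure of $\mathcal B$ exists for all $t\ge0$ and lies in the smaller ball for $t\ge T$.
\end{defin}

A system is \emph{uniformly ultimately bounded} if it is forward complete and there is a fixed ball that all solutions enter for good, within a time that is uniform over bounded sets of initial states. In that case every large ball is trapping. Every small ball centered at a locally asymptotically stable equilibrium is trapping as well.

We use three standard facts.
\begin{enumerate}
\item[(F1)] If $H$ is continuous, the origin of $\dot X=H(X)$ is stable, and all solutions tend to it, then there is a smooth, positive definite, radially unbounded $\mathcal V$ with $\nabla\mathcal V\,H\le-\mathcal V$ \cite{Ku,TP}.
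\item[(F2)] An upper semicontinuous map $\mathcal H$ with nonempty compact convex values has continuous approximations $H_j$ whose graphs lie within $1/j$ of its graph \cite{AC}.
\item[(F3)] For such approximations, if all solutions of $\dot X\in\mathcal H(X)$ from a compact set exist on $[0,T]$, then so do those of $\dot X=H_j(X)$ for large $j$. A bounded sequence of solutions of the approximating systems has a subsequence converging uniformly to a solution of the inclusion \cite[\S\S7--8]{Fi}.
\end{enumerate}

\section{Systems satisfying the matching condition}\label{sec:neg}

Consider the system
\begin{equation}\label{plant}
\dot x=f(x)+g(x)\big(u+\varphi(x)'\theta\big),\qquad x\in\R^n,\ u\in\R,\ \theta\in\R^p,
\end{equation}
where $f,g,\varphi$ are smooth, $f(0)=0$ and $\varphi(0)=0$. Put $A=Df(0)$, $B=g(0)$ and $\Phi=D\varphi(0)$. If $B\ne0$ and $\operatorname{rank}[A\ B]=n$, then the vectors $v$ with $Av\in\R B$ form a line. Let $v_0$ span this line.

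\begin{assumption}\label{as}
$B\neq0$, $\operatorname{rank}[A\ B]=n$, and the vectors $\Phi v_0$, $\Phi B$, $\Phi AB$ are linearly independent.
\end{assumption}

If $(A,B)$ is controllable and $n\ge3$, the companion form shows that $v_0,B,AB$ are independent. Assumption~\ref{as} then holds whenever $\operatorname{rank}\Phi=n$. For $n\ge3$ and $p\ge3$ it holds on an open dense set of triples $(A,B,\Phi)$.

\begin{thm}\label{thm:neg}
Suppose that Assumption~\ref{as} holds. Let \eqref{ctrl} be any controller for which the closed loop has a trapping ball $\mathcal B$ at one parameter value $\theta^0$. Then at least one of the following is true.
\begin{enumerate}
\item[(i)] For $\theta=\theta^0$ the closed loop has an equilibrium in $\mathcal B$ with $x\ne0$.
\item[(ii)] For every sufficiently small $\epsilon>0$ there is $\theta\in\R^p$ for which the closed loop has a $2\pi\epsilon$-periodic solution in $\mathcal B$ with nonconstant $x$.
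\end{enumerate}
If $f$ and $\varphi$ are linear and $g$ is constant, the same holds for set-valued controllers.
\end{thm}

\textbf{Remarks:}
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as}, a controller that gives $x(t)\to0$ for all parameters and all initial conditions is not uniformly ultimately bounded for \emph{any} parameter value, and it never has a locally asymptotically stable equilibrium. In particular, it admits no KL estimate for the full state. The observation of \cite{KAK} thus holds for every controller of the form \eqref{ctrl}.
\item[(b)] The theorem applies to the parametric strict feedback form of \cite{KKK,KAK} with $n\ge3$, if some parameters enter only the last equation and the Jacobian of their regressors at the origin has rank $n$. Indeed, freezing the other parameters gives a system \eqref{plant} with $(A,B)$ controllable.
\item[(c)] The periodic solutions are small and fast, and they occur for large $\theta$. We do not claim that they are stable.
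\end{enumerate}

\section{Linear plants of order one and two}\label{sec:pos}

Consider the plant
\begin{equation}\label{p2}
\dot x_1=x_2,\qquad \dot x_2=\theta_1x_1+\theta_2x_2+u+d,
\end{equation}
where $\theta\in\R^2$ is constant and $d$ is a measurable, essentially bounded disturbance. The controller has four states, $z=(\xi,\nu,a,\rho)$. Let $N=201$ and $h(\xi)=\xi^N$, and write $h_1,h_2$ for the first two derivatives of $h$. Define, in this order,
\begin{align*}
&\eta=x_1-\xi,\qquad q=x_2-\eta,\qquad s=\eta+h(\xi),\\
&\Psi=h_1(\xi)\eta+s|s|,\qquad b=a-\Psi,\qquad \sigma=q-b,\\
&\Psi_1=h_2(\xi)\eta^2+h_1(\xi)q+2|s|\big(q+h_1(\xi)\eta\big),\\
&\alpha=\big(2|a|+\min(|\sigma|,s^2)\big)|\sigma|-a|a|,\\
&G=G_0+\rho^M,\qquad U=G\big(|\sigma|^{0.01}+\sigma^2\big)\sgn\sigma,\qquad v=\alpha-\Psi_1-U,\\
&W=|\xi|+|\eta|+|q|+|\nu|+|v|+a^2,
\end{align*}
where $G_0\ge1$ and $M$ is an even positive integer. The controller is
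\begin{equation}\label{c2}
u=\nu+v,\qquad \dot\xi=\eta,\qquad\dot\nu=v,\qquad \dot a=\alpha,\qquad \dot\rho=(W-\rho)^+-\frac{\rho}{G^2}.
\end{equation}
All right-hand sides are continuous and vanish at the origin.

\begin{thm}\label{thm:pos}
There exist $M$ and $G_0$ with the following property. For every $\theta\in\R^2$ there are $\beta_\theta\in KL$ and $\gamma_\theta\in K$ such that every maximal solution of \eqref{p2}, \eqref{c2} exists for all $t\ge0$ and satisfies
\begin{equation}\label{iss}
|(x(t),z(t))|\le\beta_\theta\big(|(x(0),z(0))|,t\big)+\gamma_\theta(\|d\|).
\end{equation}
In particular, for $d=0$ the origin of the closed loop is GAS for every $\theta\in\R^2$.
\end{thm}

\textbf{Remarks:}
\begin{enumerate}
\item[(a)] The fractional power in $U$ dominates the unknown terms near the origin, and the square dominates them far from it. The gain $\rho$ is responsible for the region in between. Since $\rho$ leaks, the difficulty is to exclude motions that sustain themselves with an insufficient gain.
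\item[(b)] This is the task of $a$. A sustained motion of $\sigma$ gives $a$ a positive mean, which displaces $\xi$. If $\theta_1$ is large, holding the displacement requires a large input, and this raises $\rho$. If only $\theta_2$ is large, the plant cannot sustain the oscillation. In a third-order plant the static gain is independent of the coefficients that set the frequency and the damping, and this is the freedom exploited by Theorem~\ref{thm:neg}.
\item[(c)] Some loss of smoothness is unavoidable: with a $C^1$ controller, the trace of the Jacobian at the origin is positive for large $\theta_2$. Our exponents are chosen to keep the proof short, and \eqref{c2} is not proposed as a practical design.
\end{enumerate}

\begin{cor}\label{cor}
Let $(A,B)$ be a controllable single-input pair of order $n$, and consider $\dot x=Ax+B(u+\theta'x+d)$ with $\theta\in\R^n$. The following are equivalent.
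\begin{enumerate}
\item[(i)] $n\le2$.
\item[(ii)] Some controller \eqref{ctrl} guarantees an estimate \eqref{iss} for every $\theta$.
\item[(iii)] For $d=0$, some controller \eqref{ctrl} makes the origin of the closed loop GAS for every $\theta$.
\item[(iv)] For $d=0$, some set-valued controller gives $x(t)\to0$ for every $\theta$ and every solution, and makes the closed loop uniformly ultimately bounded for at least one $\theta$.
\end{enumerate}
\end{cor}

\begin{proof}
For $n=2$, a linear change of coordinates and an affine change of parameters give \eqref{p2}. For $n=1$, normalize $B=1$ and add to the controller a state $x_0$ with $\dot x_0=x$. Then $(x_0,x)$ satisfies \eqref{p2} with $\theta_1=0$. Hence Theorem~\ref{thm:pos} gives (i)$\Rightarrow$(ii). The implication (ii)$\Rightarrow$(iii) is immediate, and (iii)$\Rightarrow$(iv) follows from (F1). For $n\ge3$, Assumption~\ref{as} holds with $\Phi=I$, so Theorem~\ref{thm:neg} excludes (iv).
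\end{proof}

\section{Examples}\label{sec:ex}

\textbf{Example 1.} For $\dot x=\theta x+u$, two controller states are enough for GAS. Let $\eta=x-\xi$, $\omega=\eta-\nu$, $s=\eta+\xi^3$, and
\[
u=\nu+v,\qquad\dot\xi=\eta,\qquad\dot\nu=v=(\omega-3\eta)\xi^2-(1+\omega^2)s^{1/3}-s^3 .
\]
With $e=\theta\xi-\omega$, the closed loop becomes
\[
\dot e=-e,\qquad\dot\xi=s-\xi^3,\qquad\dot s=\theta s+(1-\xi^2)e-(1+\omega^2)s^{1/3}-s^3 .
\]
The function $V=\max(|s|,|\xi|^3/2)$ decreases when it is large, and also when it is small and $|e|\le V^{1/3}/4$. So all solutions are bounded and the origin is locally asymptotically stable.

On $e=0$ we have $\omega=\theta\xi$, and the line $s=0$ is forward invariant. By symmetry it suffices to consider $s\ge0$. For $0<s\le\xi^3$ we get $\dot s\le(\theta-1-\theta^2)s<0$, so the region $0\le s\le\xi^3$ is forward invariant and the origin is the only equilibrium. The state $\xi$ is nonincreasing in this region and increasing outside it. Hence $\xi$ converges, and Barbalat's lemma shows that the solution tends to the origin. The limit set of an arbitrary solution contains a complete solution with $e=0$, so it contains the origin. Local asymptotic stability now gives convergence.

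\medskip
\textbf{Example 2.} Linearity is essential in Theorem~\ref{thm:pos}. The planar system
\begin{equation}\label{quad}
\dot x_1=x_2,\qquad\dot x_2=\theta_1x_1+\theta_2x_2+\theta_3x_1^2+u
\end{equation}
is Example 1 of \cite{DADS} without disturbance. It does not satisfy Assumption~\ref{as}, but the conclusion of Theorem~\ref{thm:neg} holds for it for every continuous controller. This is verified at the end of Section~\ref{sec:pfneg}. Thus one additional quadratic term makes full-state asymptotic stability for all parameters unattainable.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:neg}}\label{sec:pfneg}

The following lemma is classical \cite{KZ}. We include a proof because solutions need not be unique.

\begin{lem}\label{lem:deg}
If $H:\R^l\to\R^l$ is continuous and $\mathcal B$ is trapping for $\dot X=H(X)$, then $H\ne0$ on $\partial\mathcal B$ and $\deg(H,\mathcal B)=(-1)^l$.
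\end{lem}

\begin{proof}
A zero on $\partial\mathcal B$ would be a constant solution that never enters the smaller ball. Fix a concentric ball $\mathcal B_1$ strictly between the two balls. By (F3), the flow $\phi_t$ of a sufficiently close smooth approximation $\tilde H$ maps $\overline{\mathcal B}$ into $\mathcal B_1$ for $t\in[T,2T]$, and by iteration for all $t\ge T$. Hence no point of $\partial\mathcal B$ is stationary or periodic. The maps $(\phi_t(X)-X)/t$, $0<t\le T$, form an admissible homotopy from $\tilde H$ to a field that points strictly inward on $\partial\mathcal B$.
\end{proof}

We absorb $\varphi'\theta^0$ into $k$, so that $\theta^0=0$, and we assume that (i) fails.

\medskip
\emph{Step 1: reduction of the degree.} Assumption~\ref{as} is invariant under changes of coordinates. Choose coordinates $x=(\chi,y)\in\R^{n-1}\times\R$ near $0$ in which $g=(0,\dots,0,1)'$. The closed loop reads
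\begin{equation}\label{box}
\dot\chi=F(x),\qquad\dot y=\tilde k(x,z)+\varphi(x)'\theta,\qquad\dot z=w(x,z),
\end{equation}
with $\tilde k=k+f_n$. The matrix $DF(0)$ is onto, and its kernel is spanned by $v_0$. So there is a local diffeomorphism $S(c,\zeta)$, $(c,\zeta)\in\R\times\R^{n-1}$, with $S(0,0)=0$ and $F(S(c,\zeta))=\zeta$. Put $E(c)=S(c,0)$.

For $\theta=0$ the equilibria in $\mathcal B$ form a compact set $\{0\}\times Z_0$, which is nonempty by Lemma~\ref{lem:deg}. Take a bounded open set $Z\supset Z_0$ with $\{0\}\times\overline Z\subset\mathcal B$. For small $r>0$, put
\[
\Omega=(-r,r)\times Z,\qquad H_0(c,z)=(\tilde k,w)(E(c),z).
\]
In terms of $(c,\zeta,z)$, the right-hand side of \eqref{box} with $\theta=0$ is $(\zeta,\tilde k,w)$. Lemma~\ref{lem:deg}, excision and the reduction property of the degree give
\begin{equation}\label{deg0}
H_0\neq0\text{ on }\partial\Omega,\qquad\deg(H_0,\Omega)=\pm1 .
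\end{equation}

\emph{Step 2: two directions in parameter space.} In what follows, derivatives of $F$ and $\varphi$ are evaluated at $E(c)$. Write $\varphi(E(c))=c\,\Gamma(c)$ with $\Gamma$ smooth. At $c=0$, the vector $\Gamma$ is a nonzero multiple of $\Phi v_0$, we have $\varphi_y=\Phi B$, and $\varphi_\chi F_y$ differs from $\Phi AB$ by a multiple of $\Phi B$. After decreasing $r$, these three vectors are independent for $|c|\le r$. Hence there are continuous $\vartheta_1(c),\vartheta_2(c)\in\R^p$ with
\[
\vartheta_1'\varphi(E(c))=\vartheta_2'\varphi(E(c))=0,\qquad\vartheta_1'\varphi_y=0,\qquad\vartheta_2'\varphi_y=1,\qquad \ell F_y=1,
\]
where $\ell=\ell(c):=\vartheta_1'\varphi_\chi$.

\medskip
\emph{Step 3: the equations for a periodic solution.} Let $\varpi(\epsilon)$ be the modulus of continuity of $(\tilde k,w)$ at distance $\epsilon^{1/3}$, on a fixed compact neighborhood of $E([-r,r])\times\overline Z$. Put $\kappa=(\varpi(\epsilon)+\epsilon)^{1/2}$, so that $\kappa\to0$ as $\epsilon\to0$. With $\tau=t/\epsilon$, we seek a solution and a constant parameter of the form
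\begin{align}
x&=S(c,\kappa\epsilon^2\zeta)+\kappa\big(\epsilon^2\tilde\chi(\tau),\,\epsilon\tilde y(\tau)\big),\qquad z=\bar z+\sqrt\epsilon\,\tilde z(\tau),\label{trial}\\
\theta&=-\epsilon^{-2}(1+\mu_1)\vartheta_1(c)+\epsilon^{-1}\mu_2\vartheta_2(c),\notag\\
\tilde\chi&=F_y\sin\tau+Y(\tau),\qquad\tilde y=\cos\tau+Q(\tau).\notag
\end{align}
Here $Y,Q,\tilde z$ are continuous, $2\pi$-periodic and of mean zero, and $Q$ has no first harmonic. The unknowns are $(c,\bar z)\in\overline\Omega$ and $\omega=(Y,Q,\tilde z,\zeta,\mu_1,\mu_2)$. We use the supremum norm and require $\|\omega\|\le1$. The trial function lies within $O(\sqrt\epsilon)$ of $(E(c),\bar z)$. Taylor's formula at $E(c)$ gives, uniformly in the unknowns,
\begin{align}
F(x)&=\kappa\epsilon F_y\tilde y+\kappa\epsilon^2(\zeta+F_\chi\tilde\chi)+O(\kappa^2\epsilon^2),\notag\\
\vartheta_1'\varphi(x)&=\kappa\epsilon^2(\ell\tilde\chi+\vartheta_1'D\varphi\,S_\zeta\,\zeta)+O(\kappa^2\epsilon^2),\label{taylor}\\
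\vartheta_2'\varphi(x)&=\kappa\epsilon\tilde y+O(\kappa\epsilon^2).\notag
\end{align}
In particular $\varphi(x)'\theta=O(\kappa)$. Also, $(\tilde k,w)$ differs from $H_0(c,\bar z)$ by at most $\kappa^2$ along the trial function.

Split each equation of \eqref{box} into its mean and its zero-mean part. Writing $\partial=d/d\tau$, we find that \eqref{box} is equivalent to
\begin{gather}
H_0(c,\bar z)=O(\kappa),\label{mean}\\
\zeta=O(\kappa),\qquad\partial\tilde z=O(\kappa),\qquad \partial Y-F_yQ=O(\kappa),\label{osc1}\\
\partial Q+\ell Y+\mu_1\sin\tau-\mu_2\cos\tau=-\mu_1\ell Y+\mu_2Q+O(\kappa).\label{osc2}
\end{gather}
Each remainder is a continuous function of the unknowns, and the remainders in the three differential equations have mean zero.

\medskip
\emph{Step 4: solution of the equations.} The linear operator on the left of \eqref{osc1}, \eqref{osc2} is invertible. Indeed, eliminating $Y$ and using $\ell F_y=1$ leaves
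\[
(\partial+\partial^{-1})Q+\mu_1\sin\tau-\mu_2\cos\tau .
\]
The first harmonic determines $\mu_1$ and $\mu_2$. On functions with harmonics $|j|\ge2$ only, $\partial+\partial^{-1}$ is a compact perturbation of the isomorphism $\partial:C^1\to C^0$. It is injective because $ij+(ij)^{-1}\ne0$, so it is an isomorphism. The inverse of the whole operator depends continuously on $c$ and is compact in the supremum norm.

Thus \eqref{osc1}, \eqref{osc2} take the form $\omega=\mathcal K_\epsilon(c,\bar z,\omega)$, where $\mathcal K_\epsilon$ is continuous and compact, and $\|\mathcal K_\epsilon\|\le C(\|\omega\|^2+\kappa)$. Fix $\delta\in(0,1)$ with $C\delta\le1/2$. Multiply $\mathcal K_\epsilon$ and the remainder in \eqref{mean} by a factor ranging over $[0,1]$. For small $\epsilon$, this homotopy has no solution on the boundary of $\Omega\times\{\|\omega\|<\delta\}$. Its Leray--Schauder degree is nonzero by \eqref{deg0}, so \eqref{mean}--\eqref{osc2} have a solution. The first harmonic of $y$ is $\kappa\epsilon\cos\tau$, so $x$ is not constant. This proves (ii).

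\medskip
\emph{Step 5: set-valued controllers.} Let the plant be linear, use linear coordinates, and let $(k_j,w_j)$ approximate $\mathcal U$ as in (F2). Assume that (i) fails for the inclusion, and construct $\Omega$ from its equilibria. By (F3), $\mathcal B$ is trapping for the $j$th closed loop when $j$ is large. The equilibria of that loop in $\mathcal B$ accumulate only at equilibria of the inclusion. So \eqref{deg0} holds for the corresponding maps $H_{0,j}$.

By upper semicontinuity, convexity and compactness, there is $\delta_0>0$ with the following property. For large $j$ and $(c,\bar z)\in\partial\Omega$, zero is not in the closed convex hull of the values of $(\tilde k_j,w_j)$ on the ball of radius $\delta_0$ about $(E(c),\bar z)$.

Now use \eqref{trial} with $\kappa=\epsilon^{-1/2}$ and $\zeta=0$. The trial function is still within $O(\sqrt\epsilon)$ of $(E(c),\bar z)$. By linearity there are no quadratic remainders in \eqref{taylor}, and $F(x)$ and $\varphi(x)'\theta$ have mean zero. The differential equations in \eqref{osc1}, \eqref{osc2} hold with remainders $O(\epsilon+1/\kappa)=O(\sqrt\epsilon)$, uniformly in $j$. Equation \eqref{mean} is replaced by the vanishing of the mean of $(\tilde k_j,w_j)$ along the trial function. By the choice of $\delta_0$, the straight homotopy from this mean to $H_{0,j}$ has no zero on $\partial\Omega$.

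Step 4 therefore gives a periodic solution for every small $\epsilon$ and every large $j$, with a threshold on $\epsilon$ that does not depend on $j$. For fixed $\epsilon$ these solutions and their parameters are bounded. A subsequence converges to a periodic solution of the inclusion for the limiting parameter, with the same first harmonic of $y$. \hfill$\blacksquare$

\medskip
\emph{Verification of Example 2.} Take $\chi=x_1$, $y=x_2$, $S(c,\zeta)=(c,\zeta)$ and $\ell=1$. Replace Step 2 by
\[
\vartheta_2=(0,1,0)',\qquad\vartheta_1=(1-2c\lambda,\,0,\,\lambda)',\qquad\lambda=\frac{c}{c^2+\kappa\epsilon^4}.
\]
Along the trial function,
\[
\vartheta_1'\varphi(x)=(c-\lambda c^2)+\kappa\epsilon^2\tilde\chi+\lambda\kappa^2\epsilon^4\tilde\chi^2 .
\]
The first term is constant in time and is $O(\sqrt\kappa\,\epsilon^2)$, so it affects only \eqref{mean}. The last term is $O(\kappa^{3/2}\epsilon^2)$. Hence \eqref{mean}--\eqref{osc2} hold with $O(\sqrt\kappa)$ in place of $O(\kappa)$, and Step 4 applies. \hfill$\blacksquare$

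\subsection{Auxiliary results for Theorem~\ref{thm:pos}}

Put $L=\max(1,|\theta_1|,|\theta_2|)$ and $e=\nu-q+\theta_1\xi+\theta_2\eta$. Along solutions $\dot\eta=q$ and $\dot\Psi=\Psi_1$, and direct computation gives
\begin{gather}
\dot e=-e-d,\qquad\dot\xi=s-h(\xi),\qquad\dot s=\sigma+a-s|s|,\label{cl1}\\
\dot q=\theta_1\eta+\theta_2q+v+e+d,\label{cl2}\\
\dot\sigma=\theta_1\eta+\theta_2q+e+d-U,\qquad\frac{d}{dt}(b-\nu)=U.\label{cl3}
\end{gather}
The map $(x,z)\mapsto(\xi,s,\sigma,a,e,\rho)$ is a homeomorphism of $\R^6$ that fixes the origin. Define
\[
V=\max\big\{|\sigma|,\ |a|/4,\ s^2/6,\ h(\xi)^2/9\big\}.
\]

\begin{lem}\label{lem:V}
There are absolute constants $c_0>0$ and $C_0,L_1\ge1$ such that
\begin{equation}\label{Vdec}
\dot V\le-c_0\min(V,V^2)
\end{equation}
at almost every time at which $V>0$ and one of the following holds:
\begin{enumerate}
\item[(a)] $|\sigma|<V$;
\item[(b)] $V\ge2C_0L+2|e+d|$;
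\item[(c)] $4|e+d|\le V^{0.01}$ and $G\ge4C_0L$;
\item[(d)] $4|e+d|\le V^{0.01}$, $V\le L^{-3}$ and $L\ge L_1$.
\end{enumerate}
\end{lem}

\begin{proof}
Almost everywhere, $\dot V$ equals the derivative of any entry that attains the maximum. We have
\[
|a|=4V\Rightarrow\tfrac{d}{dt}|a|\le-7V^2,\qquad s^2=6V\Rightarrow\tfrac{d}{dt}|s|\le-V,\qquad h^2=9V\Rightarrow\tfrac{d}{dt}|\xi|\le-\tfrac12\sqrt V .
\]
In these cases $\dot V$ is at most a negative constant times $V^2$, $V^{3/2}$ or $V^{3/2-1/(2N)}$, respectively. This proves \eqref{Vdec} under (a).

Let $|\sigma|=V$. Since $|\eta|\le6\sqrt V$ and $|h_1|\le N(1+|h|)$, there is an absolute $C_0\ge1$ with $|\theta_1\eta+\theta_2q|\le\frac12C_0L(\sqrt V+V)$. By \eqref{cl3}, we get $\dot V\le-\frac12(V^{0.01}+V^2)$ provided that
\[
G(V^{0.01}+V^2)\ge C_0L(\sqrt V+V)+2|e+d| .
\]
This inequality holds under (b) because then $V\ge1$. It holds under (c) because $\sqrt V+V\le2(V^{0.01}+V^2)$. It holds under (d), for large $L_1$, because $L\sqrt V\le L^{-0.47}V^{0.01}$.
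\end{proof}

Let $W_0=W-|v|+|\alpha-\Psi_1|$. This function does not depend on $\rho$, it vanishes at the origin, and $W\le W_0+|U|$. Note also that $\dot\rho\ge|\rho|$ whenever $\rho<0$.

\begin{lem}\label{lem:rho}
Suppose that $W_0$, $|\sigma|$ and $|\theta_1\eta+\theta_2q+e+d|$ are at most $D>0$ for $t\ge t_0$, as long as the solution exists. Then $\rho(t)\le\max(\rho(t_0),3D)+2D$. Moreover, $\rho(t)\le5D$ after a time that depends only on $D$ and an upper bound for $\rho(t_0)$.
\end{lem}

\begin{proof}
Consider a time interval on which $\rho\ge3D$. Where $|U|\le2D$, we have $W\le\rho$ and $\dot\rho=-\rho/G^2<0$. Where $|U|\ge2D$, we have $\frac{d}{dt}|\sigma|\le-|U|/2\le-D$ and $\dot\rho\le|U|$. Near an instant with $|U|=2D$, both $\rho$ and $|\sigma|$ decrease strictly, so $|U|$ can cross this level only downward.

The interval therefore consists of at most two phases. The first has length at most $1$, and during it $\rho+2|\sigma|$ does not increase. During the second, $\dot\rho=-\rho/G^2$. Both claims follow.
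\end{proof}

The next lemma is the core of the proof.

\begin{lem}\label{lem:main}
There are an even $M$ and $L_0\ge L_1$, both independent of $G_0\ge1$, with the following property. If $L>L_0$ and $d=0$, then no solution is bounded on all of $\R$ and satisfies $V(t)\ge L^{-3}$ for all $t\in\R$.
\end{lem}

\begin{proof}
Suppose that such a solution exists. Boundedness in backward time gives $e\equiv0$ and $\rho\ge0$, and by Lemma~\ref{lem:V}(b) also $V\le2C_0L$.

Put $R=2L^{2/M}$. We write $y_1\lesssim y_2$ if $y_1\le CR^Cy_2$ for an absolute constant $C$. Only finitely many such constants occur. We fix $M$ so large that each factor $CR^C$ is at most $L^{0.001}$ for large $L$. Then we take $L_0$ large enough for all the numerical inequalities below. We will also use the following elementary fact.
\begin{itemize}
\item[($*$)] If $y$ is bounded on $\R$ and $\dot y=\lambda y+\psi$, with $\lambda\ne0$ and $\psi$ bounded, then $y$ is the convolution of $\psi$ with a kernel of $L^1$ norm $1/|\lambda|$.
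\end{itemize}

\emph{Step 1: the gain stays low.} While $\rho\ge R/2$, we have $G\ge L^2\ge4C_0L$ and $\dot\rho\ge-\rho/L^4$. If $\rho$ ever reached $R$, Lemma~\ref{lem:V}(c) would therefore apply for a time $L^4\ln2$. But \eqref{Vdec} takes $V$ from $2C_0L$ to below $L^{-3}$ in time $O(L^3)$. Hence $\rho\le R$ at all times. Since $\dot\rho\ge W-2\rho$,
\begin{equation}\label{Wint}
\int_t^{t+1}W\le3R\qquad\text{for all }t .
\end{equation}
The function $W$ contains $|\xi|,|\eta|,|\nu|$ and the moduli of their derivatives, so $|\xi|,|\eta|,|\nu|\le3R$.

Where $a<0$ we have $\dot a\ge a^2$, which would make $a$ unbounded in backward time. So $a\ge0$, and
\begin{equation}\label{aineq}
2a|\sigma|-a^2\le\dot a\le(2a+s^2)|\sigma|-a^2 .
\end{equation}
From $\dot a\ge-a^2$ and \eqref{Wint} we get $a\lesssim1$. Therefore $|b-\nu|\lesssim1$, and \eqref{cl3} gives
\begin{equation}\label{Uint}
\Big|\int_IU\Big|\lesssim1\qquad\text{for every bounded interval }I .
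\end{equation}

If $a\equiv0$, then $\sigma s\equiv0$, so $\frac{d}{dt}s^2=-2|s|^3$. Boundedness on $\R$ then gives $s\equiv0$, and by \eqref{cl1} also $\sigma\equiv\xi\equiv0$. This contradicts $V\ge L^{-3}$. So $a$ is positive at some time, and by \eqref{aineq} at all later times.

\medskip
\emph{Step 2: $\xi$ is displaced.} Let $\bar\xi=\sup|\xi|$. We claim that
\begin{equation}\label{xibar}
\bar\xi\ge\tfrac18L^{-3/(2N)} .
\end{equation}
We may assume $\bar\xi\le1/8$. Let $\langle\cdot\rangle$ denote the limit of forward time averages, along a sequence of horizons for which all the averages below converge.

By \eqref{aineq}, $\frac{d}{dt}\ln a\ge2|\sigma|-a$. Since $a$ is bounded above, $2\langle|\sigma|\rangle\le\langle a\rangle$. Averaging the equation for $s$ gives $\langle a\rangle\le\langle s^2\rangle+\langle|\sigma|\rangle$. Hence
\[
\langle a\rangle\le2\langle s^2\rangle,\qquad\langle|\sigma|\rangle\le\langle s^2\rangle,\qquad\langle|\dot s|\rangle\le4\langle s^2\rangle .
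\]
Since $h(\xi)\eta$ is the derivative of a bounded function, $\langle h\eta\rangle=0$. Averaging $\frac{d}{dt}(\xi s)=\eta s+\xi\dot s$ therefore gives
\[
\langle s^2\rangle-\langle h^2\rangle=\langle\eta s\rangle=-\langle\xi\dot s\rangle\le\tfrac12\langle s^2\rangle .
\]
So $\langle s^2\rangle\le2\bar\xi^{2N}$, and $L^{-3}\le\langle V\rangle\le4\bar\xi^{2N}$. This proves \eqref{xibar}.

\medskip
\emph{Step 3: $\theta_2$ is the large parameter.} Suppose $|\theta_1|\ge1$. Let $\tilde\xi(t)$ be the average of $\xi$ over $[t,t+\tau]$, where $\tau=|\theta_1|^{-1/2}$. Since $e=0$, we have $\theta_2\dot\xi+\theta_1\xi=q-\nu$. By \eqref{Wint},
\[
\big|\theta_2\tfrac{d}{dt}\tilde\xi+\theta_1\tilde\xi\big|\le3R/\tau .
\]
By ($*$), or directly if $\theta_2=0$, we get $|\theta_1\tilde\xi|\le3R/\tau$. Also $|\xi-\tilde\xi|\le3R\tau$. So $\bar\xi\le6R|\theta_1|^{-1/2}$. With \eqref{xibar}, we conclude that in every case
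\[
|\theta_1|\lesssim L^{3/N}\le L^{0.015},\qquad\text{and hence}\qquad|\theta_2|=L .
\]
Apply ($*$) to $\dot\eta=\theta_2\eta+(\nu+\theta_1\xi)$, and then to \eqref{cl2} together with \eqref{Wint}. This gives
\begin{equation}\label{small}
|\eta|\le L^{-0.98},\qquad|\theta_1\eta|\le L^{-0.9},\qquad\int_I|q|\le L^{-0.98}|I|\quad\text{for intervals with }|I|\ge1 .
\end{equation}

\emph{Step 4: $b$ is frequently small.} Put $b_0=L^{-1.1}$ and $T=L^{0.12}$. We claim that every closed interval of length $T$ contains a time with $|b|<b_0$.

Let $|b|\ge b_0$ on a bounded interval $I$, and let $\varsigma$ be the constant sign of $\theta_2b$ on $I$. Since $q=\sigma+b$, \eqref{cl3} and \eqref{small} give
\[
\varsigma\dot\sigma\ge\tfrac14Lb_0-|U|\qquad\text{whenever }|\sigma|\le b_0/2 .
\]
As $U=0$ at $\sigma=0$, the function $\sigma$ has at most one zero in $I$. The function $U$ has the sign of $\sigma$, so \eqref{Uint} yields $\int_I|U|\lesssim1$.

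Integrate the derivative of $\varsigma\sigma$, truncated at $\pm b_0/2$. This shows that the part of $I$ where $|\sigma|<b_0/2$ has measure at most
\[
\frac{4}{Lb_0}\Big(b_0+\int_I|U|\Big)\lesssim L^{0.1}.
\]
On the rest of $I$ we have $|U|\ge(b_0/2)^{0.01}$, so the rest has measure $\lesssim L^{0.011}$. Hence $|I|<T$.

\medskip
\emph{Step 5: $b$ is small at all large times.} We claim that
\begin{equation}\label{bsmall}
|b(t)|\le L^{-1.07}\qquad\text{for all large }t .
\end{equation}
Fix $t$ so large that $a>0$ on $J=[t-2T,t+T]$. By Step 4 there are $t_1\in[t-2T,t-T]$ and $t_2\in[t,t+T]$ with $|b(t_1)|,|b(t_2)|<b_0$. Define the constants
\[
h_*=h(\xi(t)),\qquad P=h_*|h_*|,\qquad\bar P=\max(|P|,L^{-0.6}),\qquad r=\bar P^{1/(2N)}\ge L^{-0.002}.
\]
By \eqref{small}, $\xi$ varies by at most $3L^{-0.86}$ on $J$. So on $J$ we have
\[
|\xi|\le2r,\qquad|h_1(\xi)|\lesssim\bar P^{1/2}L^{0.002},\qquad|\eta|\le\bar P^{1/2}L^{-0.68}.
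\]
It follows that $|s-h_*|\lesssim\bar P^{1/2}L^{-0.68}$ and $|h_1\eta|\lesssim\bar PL^{-0.678}$. Hence
\begin{equation}\label{Psi}
|\Psi-P|+\big|s^2-|P|\big|\le L^{-0.6}\bar P\qquad\text{on }J .
\end{equation}

Suppose first that $|P|\ge L^{-0.6}$. At $t_1$ and $t_2$ we have $|a-P|\le|b|+|\Psi-P|\le2L^{-0.5}|P|$. Since $a>0$, this forces $P>0$. At the times in $J$ where $|a-P|<P/10$, we have $|\sigma|\le|q|+P/9$ and $2a+s^2\le3.3P$. There \eqref{aineq} gives
\begin{equation}\label{drop}
\dot a\le4P|q|-P^2/3 .
\end{equation}
Let $y$ be $a-P$ truncated at $\pm P/10$. Then $\dot y\le4P|q|$ almost everywhere on $J$. By \eqref{small}, $y$ increases by at most $12PL^{-0.86}$ over any subinterval of $J$. Comparing with its values at $t_1$ and $t_2$, we find $|y|<P/10$ throughout $[t_1,t_2]$. So \eqref{drop} holds on all of $[t_1,t_2]$, and integration gives
\[
P^2T/3\le4L^{-0.5}P+12L^{-0.86}P .
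\]
Thus $P\le15L^{-0.62}$, a contradiction.

Therefore $|P|<L^{-0.6}$, and \eqref{Psi} reads $|\Psi-P|\le L^{-1.2}$ on $J$. In particular $a(t_2)\le2L^{-0.6}$. By \eqref{aineq} we have $\frac{d}{dt}(1/a)\le1$. So on $[t_1,t_2]$ we get $1/a\ge L^{0.6}/2-3T\ge L^{0.6}/3$, and hence $\dot a\ge-9L^{-1.2}$. Since $t_1\le t\le t_2$,
\[
a(t_1)-27L^{-1.08}\le a(t)\le a(t_2)+27L^{-1.08}.
\]
Consequently $|b(t)|\le b_0+2L^{-1.2}+27L^{-1.08}$, which proves \eqref{bsmall}.

\medskip
\emph{Step 6: conclusion.} At large times with $|\sigma|=L^{-4}$, \eqref{cl3}, \eqref{small} and \eqref{bsmall} give
\[
\tfrac{d}{dt}|\sigma|\le L^{-0.9}+L^{-3}+L^{-0.07}-L^{-0.04}<0 .
\]
Moreover, $|\sigma|\le L^{-4}$ at arbitrarily large times. Otherwise $U$ would eventually have constant sign and modulus at least $L^{-0.04}$, contrary to \eqref{Uint}. Hence $|\sigma|\le L^{-4}<V$ for all large $t$. Lemma~\ref{lem:V}(a) now gives $V\to0$, which contradicts $V\ge L^{-3}$.
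\end{proof}

\subsection{Proof of Theorem~\ref{thm:pos}}

Take $M$ and $L_0$ from Lemma~\ref{lem:main}, and put $G_0=4C_0L_0$. Fix $\theta\in\R^2$.

\medskip
\emph{1st part: boundedness.} We have $|e(t)|\le\exp(-t)|e(0)|+\|d\|$. Lemma~\ref{lem:V}(b) then bounds $V$, and hence every state except $\rho$. Lemma~\ref{lem:rho} bounds $\rho$ from above, and the negative part of $\rho$ decays exponentially. So all solutions exist for all $t\ge0$, and the same estimates give the following two properties.
\begin{enumerate}
\item[(B1)] Solutions with $|X(0)|\le r$ and $\|d\|\le r$ are uniformly bounded.
\item[(B2)] For each integer $j\ge0$ there is a ball such that all solutions with $\|d\|\le j$ and $|X(0)|\le r$ stay in it after a time that depends only on $j$ and $r$.
\end{enumerate}

\emph{2nd part: GAS for $d=0$.} Here $|e|$ decreases to zero. Let $0<\delta<L^{-3}$, $V(0)\le\delta$ and $4|e(0)|\le\delta^{0.01}$. Then $V(t)\le\delta$ for all $t\ge0$, by Lemma~\ref{lem:V}(c) if $L\le L_0$ and by Lemma~\ref{lem:V}(d) if $L>L_0$. Lemma~\ref{lem:rho} then applies with a constant $D$ that tends to zero with $\delta$. So the origin is stable.

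Now take any solution. If $L\le L_0$, Lemma~\ref{lem:V}(c) gives $V\to0$. If $L>L_0$, then $V<L^{-3}$ at arbitrarily large times. Otherwise, by the Arzel\`a--Ascoli theorem, a sequence of time shifts would converge to a solution excluded by Lemma~\ref{lem:main}. Lemma~\ref{lem:V}(d), applied from a sufficiently late such time, again gives $V\to0$. Since $G$ is bounded, $W\to0$, and therefore $\rho\to0$. So the origin is GAS.

\medskip
\emph{3rd part: ISS.} Let $\mathcal V$ be given by (F1) for $d=0$. In the presence of $d$,
\[
\dot{\mathcal V}\le-\mathcal V+|\nabla\mathcal V|\,|d| .
\]
Put $r=|X(0)|$ and $D=\|d\|$. By (B1) there is a nondecreasing function $\Gamma$ with
\[
\mathcal V(X(t))\le\exp(-t)\,\mathcal V(X(0))+\Gamma(\max(r,D))\,D .
\]
For $D\ge r$ this is an estimate of the required form.

For $D\le r$ it gives $\mathcal V(X(t))\le\alpha_1(r)$, for some $\alpha_1\in K$. Apply (B2) with $j=\lceil D\rceil$, which takes finitely many values for each $r$. We obtain nondecreasing functions $T_1,\Gamma_1$ such that $|\nabla\mathcal V(X(t))|\le\Gamma_1(D)$ for $t\ge T_1(r)$. Hence
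\[
\mathcal V(X(t))\le\exp\big(T_1(r)-t\big)\,\alpha_1(r)+\Gamma_1(D)\,D\qquad\text{for all }t\ge0 .
\]
Since $\mathcal V$ is positive definite and radially unbounded, the two cases together give \eqref{iss}. \hfill$\blacksquare$

\section{Conclusions}

For controllable single-input linear plants with all matched coefficients unknown and unbounded, a continuous time-invariant adaptive controller can make the whole closed loop globally asymptotically stable exactly when the order is at most two. From order three on, and for generic nonlinear matched systems with at least three states and three parameters, such a controller must give up either uniform ultimate boundedness or exact regulation. Leakage gives up the second, and the classical update laws and the design of \cite{KAK} give up the first.

Theorem~\ref{thm:neg} does not cover time-varying, hybrid or infinite-dimensional controllers. It also leaves open scalar nonlinear plants, and higher-order plants with only one or two unknown parameters. For the plants of Theorem~\ref{thm:pos}, it remains to find a controller with moderate exponents and useful bounds on $\beta_\theta$ and $\gamma_\theta$.

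\end{document}
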